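# Negative Eigenvalues in Symmetric Nonnegative Matrix Trifactorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factorization $A=BCB^T$ with nonnegative $B$ and symmetric nonnegative $C$, the middle factor can be indefinite even when $A$ is positive semidefinite. We determine what it costs to avoid this. If $C$ has order $k$ and $q$ negative eigenvalues, then $A$ also has such a factorization with a positive semidefinite middle factor of order at most
$$\binom{\lfloor (k+q+1)/2\rfloor}{q+1}+\binom{\lfloor (k+q)/2\rfloor}{q+1},$$
and this bound is attained whenever $k\ge 3q+3$. In particular, the cost can be exponential. For the extremal matrices, each negative eigenvalue that is given up multiplies the size by a factor of order $k$. For matrices of rank three we show that the sharp growth rate is $k^{\lfloor q/2\rfloor+1}$.

## 1. Introduction and Notation

A symmetric nonnegative matrix can often be described by a much smaller one. In mixed membership models of networks, for example, one writes $A=BCB^T$, where $B$ records memberships and $C$ records interactions between communities. Some methods for these models assume that $C$ is positive definite; see the discussion in [11]. When $A$ is itself positive semidefinite, it may seem harmless to require the same of $C$. This work asks how much larger $C$ has to become.

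We write $\mathcal S_n^+$ for the set of symmetric entry-wise nonnegative $n\times n$ matrices, $[k]=\{1,\dots,k\}$, and $e$ for a vector of ones. The rank and column space of $M$ are $\operatorname{rk}(M)$ and $\operatorname{col}(M)$. For symmetric $M$, the numbers of positive and negative eigenvalues are $\pi(M)$ and $\nu(M)$. Matrices to be factorized are assumed to be nonzero. Constants in $O$, $\Omega$ and $\Theta$ depend only on the parameter $q$.

### 1.1. Symmetric Nonnegative Matrix Trifactorization

An *SN-Trifactorization of size $k$* of $A\in\mathcal S_n^+$ is a factorization $A=BCB^T$ with $B\in\mathbb R_+^{n\times k}$ and $C\in\mathcal S_k^+$. Kokol Bukovšek and Šmigoc [8] introduced the *SNT-rank* $\mathrm{st}_+(A)$ as the least possible size. They placed it between the nonnegative rank and the cp-rank, and used the inequalities $\pi(C)\ge\pi(A)$ and $\nu(C)\ge\nu(A)$ in a completion problem. The version for zero patterns is developed in [9].

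A standard test case is the distance matrix $M_n=((i-j)^2)_{i,j=1}^n$. The bound $\mathrm{st}_+(M_n)\le\lceil n/2\rceil+2$ of [8] was made logarithmic by Shitov (see [3]), and improved to $2\lceil\log_2 n\rceil$ by Chauhan and Choudhury [3]. Their proof repeatedly folds the matrix in half, as Hrubeš [7] did for the nonnegative rank. Each fold adds a negative eigenvalue to $C$.

### 1.2. Restricted Factorizations and Polytopes

The closest earlier work is that of Gillis and Glineur [5] on nonnegative factorizations $A=UV^T$ with $\operatorname{rk}(U)=\operatorname{rk}(A)$. They compare these with unrestricted factorizations by counting faces of polytopes, and show that for $M_n$ they need $n$ terms. We borrow this way of counting. Combined with [3] and Lemma 2.1 below, their result already shows that keeping $\nu(C)=\nu(A)$ is expensive for the indefinite matrix $M_n$. Our concern is with positive semidefinite matrices, and with sharp bounds.

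For $0\le q<k$ let
$$\Phi(k,q):=\binom{\lfloor (k+q+1)/2\rfloor}{q+1}+\binom{\lfloor (k+q)/2\rfloor}{q+1}.$$
Thus $\Phi(k,0)=k$, $\Phi(k,1)=\lfloor k^2/4\rfloor$, and $\Phi(k,q)\sim2^{-q}\binom{k}{q+1}$ for fixed $q$. We use McMullen's Upper Bound Theorem [10] in two forms:

- A polytope of dimension $k-q-1$ with at most $k$ facets has at most $\Phi(k,q)$ vertices.
- A polytope of dimension at most $q+2$ with at most $k$ vertices has $O(k^{\lfloor q/2\rfloor+1})$ facets.

### 1.3. Inertia of the Middle Factor

**Definition 1.1.** The *excess* of an SN-Trifactorization $A=BCB^T$ is $\nu(C)-\nu(A)$. For $j\ge0$, we denote by $\mathrm{st}_+^{(j)}(A)$ the least size of an SN-Trifactorization of $A$ with excess at most $j$.

The factorization $A=IAI^T$ has excess zero, so
$$n\ge \mathrm{st}_+^{(0)}(A)\ge \mathrm{st}_+^{(1)}(A)\ge\cdots,$$
and the sequence is eventually equal to $\mathrm{st}_+(A)$. For positive semidefinite $A$, the number $\mathrm{st}_+^{(0)}(A)$ is the least order of a positive semidefinite middle factor. It is at most the cp-rank, which corresponds to $C=I$, but it is always finite.

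### 1.4. Overview

Section 2 shows that a factorization of size $k$ and excess $q$ gives $\mathrm{st}_+^{(j)}(A)\le\Phi(k,q-j)$. Section 3 contains the main result: for $j=0$ and all $k\ge3q+3$, a positive semidefinite matrix attains this bound exactly. In Section 4 we prove that the same matrices satisfy $\mathrm{st}_+^{(j)}(A)=\Theta(k^{q-j+1})$ for every $j\le q$. Section 5 settles the corresponding growth rate in rank three, and determines the order of $\mathrm{st}_+^{(q)}(M_n)$. We close with open questions.

## 2. Basic Observations

Let $C$ be symmetric of order $k$, and let $W\subseteq\mathbb R^k$ be a subspace. We write $C|_W$ for the restriction of the form $x^TCy$ to $W$. Two consequences of the law of inertia will be used:

- The largest dimension of a subspace of $W$ on which the form is negative semidefinite is $\dim W-\pi(C|_W)$.
- If $W$ is the row space of $B$, then $C|_W$ and $BCB^T$ have the same $\pi$ and the same $\nu$.

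All our lower bounds start from the next lemma.

**Lemma 2.1.** *If $A=BCB^T$ has excess at most $j$, then $\operatorname{rk}(BC)\le\operatorname{rk}(A)+j$.*

*Proof.* Let $W$ be the sum of $\ker C$ and the row space of $B$. Then $\dim W=\operatorname{rk}(BC)+\dim\ker C$ and $\pi(C|_W)=\pi(A)$. Comparing negative semidefinite subspaces of $W$ and of $\mathbb R^k$ gives
$$\dim W-\pi(A)\le \nu(C)+\dim\ker C.$$
Hence $\operatorname{rk}(BC)\le\pi(A)+\nu(C)\le\operatorname{rk}(A)+j$. ∎

The upper bound needs two more lemmas.

**Lemma 2.2.** *Let $W\subseteq L$ be subspaces with $\nu(C|_W)<\nu(C|_L)$. Then some hyperplane $L'$ of $L$ contains $W$ and satisfies $\nu(C|_{L'})=\nu(C|_L)-1$.*

*Proof.* After factoring out the radical of $C|_L$, we may assume that this form is nondegenerate. Let $W'$ be the orthogonal complement of $W$ in $L$ with respect to the form. If the form were positive definite on $W'$, we would have $L=W\oplus W'$ and $\nu(C|_L)=\nu(C|_W)$. So there is a nonzero $z\in W'$ with $z^TCz\le0$.

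Put $L'=\{x\in L: z^TCx=0\}$. If the form is negative definite on $V\subseteq L'$, then $z\notin V$, and the form is negative semidefinite on $V+\mathbb Rz$. Thus $\dim V+1\le\nu(C|_L)$. Finally, restriction to a hyperplane lowers $\nu$ by at most one. ∎

**Lemma 2.3.** *If $L\subseteq\mathbb R^k$ has codimension $p<k$, then the cone $L\cap\mathbb R_+^k$ has at most $\Phi(k,p)$ extreme rays.*

*Proof.* Assume that the cone is nonzero. Let $I$ be the union of the supports of its vectors, and $k'=|I|$. The cone spans $L\cap\mathbb R^I$. This space has dimension $k'-p'$, where $0\le p'\le p$ and $k'-p'\le k-p$.

The section of the cone by $e^Tx=1$ is a polytope of dimension $k'-p'-1$ with at most $k'$ facets, so it has at most $\Phi(k',p')$ vertices. The formula for $\Phi$ shows that it does not decrease when its first argument, or both arguments, are increased by one. Hence $\Phi(k',p')\le\Phi(k'+p-p',p)\le\Phi(k,p)$. ∎

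**Theorem 2.1.** *Suppose that $A\in\mathcal S_n^+$ has an SN-Trifactorization of size $k$ and excess $q$. Then*
$$\mathrm{st}_+^{(j)}(A)\le\Phi(k,q-j),\qquad 0\le j\le q.$$

*Proof.* Let $A=BCB^T$ be the factorization. Since $C$ has nonnegative trace, $q<k$. Applying Lemma 2.2 exactly $q-j$ times, we obtain a subspace $L$ of codimension $q-j$ that contains the rows of $B$ and has $\nu(C|_L)=\nu(A)+j$.

Let the rows of $R$ generate the extreme rays of $L\cap\mathbb R_+^k$, one for each ray. Then $B=B'R$ for some nonnegative $B'$, and
$$A=B'(RCR^T)B'^T.$$
The middle factor is nonnegative and has at most $\nu(A)+j$ negative eigenvalues. Lemma 2.3 bounds its order. ∎

## 3. Matrices that attain the bound

The proof of Theorem 2.1 modifies one given factorization, and an unrelated factorization could be much smaller. In this section we construct matrices for which none is. Throughout, $q\ge1$ and $k\ge3q+3$.

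We start from the alternating vector configuration that is Gale dual to a cyclic polytope [12]. We need a realization of it that is isotropic for a nonnegative monomial matrix. Totally nonnegative isotropic subspaces have been studied for a diagonal form with alternating signs [4]. That form cannot serve as a middle factor, so we replace each negative square by a product of two nearby linear forms.

**Lemma 3.1.** *There are rational matrices $G=(g_1\ \cdots\ g_k)\in\mathbb R^{q\times k}$ and $D\in\mathcal S_k^+$ such that:*

1. *all $q\times q$ minors of $G$ are positive;*
2. *$D$ is block diagonal, with $q$ blocks that are positive multiples of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $k-2q$ positive blocks of order one;*
3. *the matrix $Z$ with columns $(-1)^ig_i$ satisfies $ZDZ^T=0$.*

*Proof.* Let $\gamma(t)=(1,t,\dots,t^{q-1})^T$ and $T=\{2,4,\dots,2q\}$, and let $\varepsilon>0$ be a small rational number. Put $w_t=\binom{2q-1}{t-1}$ for $1\le t\le2q$, and $w_t=\varepsilon^2$ for $2q<t\le k-q$. A finite difference of order $2q-1$ annihilates polynomials of degree at most $2q-2$, so
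$$\sum_{t=1}^{2q}(-1)^{t-1}w_t\gamma(t)\gamma(t)^T=0. \tag{1}$$

Let $P_\pm$ be the $q\times q$ matrices with columns $\gamma(t)\pm\varepsilon\gamma'(t)$, $t\in T$, and let $W=\operatorname{diag}(w_t)_{t\in T}$. Define
$$R=\sum_{t\in T}w_t\gamma'(t)\gamma'(t)^T+\sum_{t=2q+1}^{k-q}\gamma(t)\gamma(t)^T,\qquad \hat P=P_++\varepsilon^2R(P_-^T)^{-1}W^{-1}.$$
As $\varepsilon\to0$, the matrix $P_-$ tends to an invertible Vandermonde matrix. So $\hat P$ is well defined, and $\hat P=P_++O(\varepsilon^2)$ for fixed $k$.

We build $G$ and $D$ by going through $t=1,\dots,k-q$ in order.

- If $t\notin T$, append the column $\gamma(t)$ to $G$ and the block $(w_t)$ to $D$.
- If $t\in T$, append the corresponding columns of $P_-$ and $\hat P$ to $G$, in this order, and the block $\frac{w_t}2\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ to $D$.

Item 2 holds by construction. Adjacent columns receive opposite signs in $Z$, so
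$$ZDZ^T=\sum_{t\notin T}w_t\gamma(t)\gamma(t)^T-\tfrac12\big(P_-W\hat P^T+\hat PWP_-^T\big).$$
The subtracted matrix equals
$$\sum_{t\in T}w_t\big(\gamma(t)\gamma(t)^T-\varepsilon^2\gamma'(t)\gamma'(t)^T\big)+\varepsilon^2R.$$
Item 3 now follows from (1).

Finally, consider a maximal minor of $G$ that uses both columns of exactly $a$ elements of $T$. In each of these pairs, subtract the first column from the second. After division by $(2\varepsilon)^a$, the minor tends to the confluent Vandermonde determinant $\prod_{t<t'}(t'-t)^{m_tm_{t'}}>0$, where $m_t\in\{0,1,2\}$ is the number of columns used at $t$. This proves item 1 for small $\varepsilon$. ∎

Fix matrices with properties 1–3, and put
$$C=D^{-1},\qquad L=\ker Z,\qquad N=\operatorname{col}(DZ^T).$$
Then $C\in\mathcal S_k^+$, $\pi(C)=k-q$ and $\nu(C)=q$. Both $C$ and $D$ have the zero pattern of an involution $\sigma$ of $[k]$. The space $N$ has dimension $q$, and $N\subseteq L$ by item 3. Any $q$ columns of $Z$ are linearly independent, so
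$$|\operatorname{supp}x|\ge k-q+1>2q+2\quad\text{for all nonzero }x\in N. \tag{2}$$

For $S=\{i_0<\dots<i_q\}\subseteq[k]$, the vectors of $L$ supported in $S$ form a line. By Cramer's rule and item 1, this line is spanned by a vector whose entry in position $i_a$ has sign $(-1)^{i_a+a}$. Call a set of integers *alternating* if its consecutive elements have opposite parity. The line contains a nonnegative vector $b_S$ with support $S$ precisely when $S$ is alternating. The extreme rays of $L\cap\mathbb R_+^k$ are spanned by the nonnegative vectors among those of minimal nonempty support in $L$, that is, by the vectors $b_S$.

Let $\mathcal A$ be the family of alternating $(q+1)$-subsets of $[k]$. The substitution $i_a\mapsto(i_a+a+1)/2$ identifies those with odd $i_0$ with the $(q+1)$-subsets of $[\lfloor(k+q+1)/2\rfloor]$. The substitution $i_a\mapsto(i_a+a)/2$ identifies the others with the $(q+1)$-subsets of $[\lfloor(k+q)/2\rfloor]$. Hence $|\mathcal A|=\Phi(k,q)$.

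Choose the vectors $b_S$ rational, let $B$ have rows $b_S^T$, $S\in\mathcal A$, and define
$$A_{k,q}:=BCB^T.$$
Its column $a_S=BCb_S$ vanishes in position $S'$ exactly when $S'\cap\sigma(S)=\emptyset$.

**Lemma 3.2.** *Let $E\subseteq[k]$ with $2|E|\le k-q-1$. If $y\in\mathbb R^k$ and $By$ vanishes in all positions $S$ disjoint from $E$, then $y\in\mathbb R^E+\operatorname{col}(Z^T)$. Moreover, the rows of $B$ span $L$, and $\ker(BC)=N$.*

*Proof.* List $[k]\setminus E$ in increasing order, and split the list into maximal runs of equal parity. Deleting one element from a list reduces the number of runs by at most two, so there are at least $k-2|E|\ge q+1$ runs. Choosing one element from each of $q+1$ consecutive runs, we see that every $i\notin E$ lies in a member of $\mathcal A$ disjoint from $E$.

Thus the space $L_E=\{x\in L: x_i=0\text{ for }i\in E\}$ contains a vector that is positive outside $E$. It is therefore spanned by its nonnegative vectors, and hence by the $b_S$ with $S\cap E=\emptyset$. The assumption on $y$ now says that $y\in L_E^\perp=\mathbb R^E+\operatorname{col}(Z^T)$.

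For $E=\emptyset$ we get that the rows of $B$ span $L$. So $\ker B=\operatorname{col}(Z^T)$, and $\ker(BC)=N$. ∎

Item 3 of the next lemma is the minimal support property of slack matrices [6, Lemma 4.5]. Positive semidefinite slack matrices, which Gouveia and Lourenço [6] relate to self-dual cones, are the model for our construction.

**Lemma 3.3.** *The matrix $A=A_{k,q}$ has the following properties.*

1. *It is positive semidefinite, and $\operatorname{rk}(A)=k-2q$.*
2. *Its columns are nonzero and pairwise nonproportional.*
3. *If $u\in\operatorname{col}(A)$ and $\operatorname{supp}u\subseteq\operatorname{supp}a_S$, then $u$ is a multiple of $a_S$.*

*Proof.*

1. For $x\in L$ we have $(DZ^T)^TCx=Zx=0$. So $N\subseteq L$ is orthogonal to all of $L$ with respect to $C$. If some $x\in L$ had $x^TCx<0$, the form would be negative semidefinite on the $(q+1)$-dimensional space $N+\mathbb Rx$. This contradicts $\pi(C)=k-q$, so $A$ is positive semidefinite. By Lemma 3.2, $\operatorname{col}(A)=BCL$ has dimension $\dim L-\dim N=k-2q$.

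2. If $a_S=ca_{S'}$ with $S\ne S'$ and $c\in\mathbb R$, then $b_S-cb_{S'}$ is a nonzero vector in $N$. This contradicts (2).

3. Write $u=BCx$ with $x\in L$. Since $k\ge3q+3$, Lemma 3.2 applies to $E=\sigma(S)$ and $y=Cx$. It gives $x=x'+x''$ with $\operatorname{supp}x'\subseteq S$ and $x''\in N$. As $N\subseteq L$, we have $x'\in L$. So $x'$ is a multiple of $b_S$, and $u=BCx'$ is a multiple of $a_S$. ∎

**Theorem 3.1.** *Let $q\ge1$ and $k\ge3q+3$. Consider all positive semidefinite matrices $A$ that have an SN-Trifactorization of size $k$ whose middle factor has $q$ negative eigenvalues. The maximum of $\mathrm{st}_+^{(0)}(A)$ over these matrices is $\Phi(k,q)$, and it is attained by $A_{k,q}$.*

*Proof.* The upper bound is Theorem 2.1. Let $A_{k,q}=B'C'B'^T$ be an SN-Trifactorization with $C'$ positive semidefinite, and put $U=B'C'$. Lemma 2.1 gives $\operatorname{col}(U)=\operatorname{col}(A_{k,q})$.

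Each $a_S$ is a nonnegative combination of the nonnegative columns of $U$. Some nonzero column occurs with a positive coefficient, so its support lies in that of $a_S$. By Lemma 3.3 it is a multiple of $a_S$, and different sets $S$ need different columns. Hence $U$ has at least $|\mathcal A|=\Phi(k,q)$ columns. ∎

**Example 3.1.** For $q=1$ and $k=2m+2\ge6$, we can take $G=e^T$ and $D=\left(\begin{smallmatrix}0&m\\m&0\end{smallmatrix}\right)\oplus I_{2m}$. After scaling, $C=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus mI_{2m}$. The rows of $B$ are the indicator vectors of the pairs consisting of an odd and an even index. For $m=2$ and the ordering $12,14,16,23,25,34,36,45,56$, we get
$$A=\begin{pmatrix}
2&1&1&1&1&0&0&0&0\\
1&2&0&1&1&2&0&2&0\\
1&0&2&1&1&0&2&0&2\\
1&1&1&2&0&2&2&0&0\\
1&1&1&0&2&0&0&2&2\\
0&2&0&2&0&4&2&2&0\\
0&0&2&2&0&2&4&0&2\\
0&2&0&0&2&2&0&4&2\\
0&0&2&0&2&0&2&2&4
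\end{pmatrix}.$$
This positive semidefinite matrix has rank $4$ and $\mathrm{st}_+(A)\le6$. Yet no positive semidefinite middle factor is smaller than $A$ itself.

Letting $q$ grow with $k$ gives an exponential gap.

**Corollary 3.1.** *For $k\ge6$, let $F(k)$ be the maximum of $\mathrm{st}_+^{(0)}(A)$ over positive semidefinite nonnegative matrices with $\mathrm{st}_+(A)\le k$. With $\varphi=(1+\sqrt5)/2$,*
$$\binom{2\lfloor k/3\rfloor}{\lfloor k/3\rfloor}\le F(k)\le\varphi^{k+2}.$$
*In particular, $1.587^k\le F(k)\le1.619^k$ for all large $k$.*

*Proof.* For the lower bound, take $q=\lfloor k/3\rfloor-1$ in Theorem 3.1. By Theorem 2.1, $F(k)$ is at most the number of nonempty alternating subsets of $[k]$. The number $c_i$ of alternating sets with largest element $i$ satisfies $c_1=1$, $c_2=2$ and $c_i=c_{i-1}+c_{i-2}$. Hence $c_i\le\varphi^i$ and $\sum_{i\le k}c_i\le\varphi^{k+2}$. ∎

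Although the proof uses the zeros of $A_{k,q}$, the gap persists for positive matrices.

**Corollary 3.2.** *The maximum in Theorem 3.1 is attained by a matrix with positive integer entries.*

*Proof.* Let $n=\Phi(k,q)$. The set of $n\times n$ matrices that have an SN-Trifactorization $B'C'B'^T$ of size less than $n$ with $C'$ positive semidefinite is closed. Indeed, we may delete zero columns of $B'$ and scale the others to have sum one. The entries of $C'$ then have the same sum as those of $B'C'B'^T$, so compactness applies.

This set does not contain $A_{k,q}$. For small rational $\beta>0$, it therefore does not contain the positive matrix $(I+\beta ee^T)A_{k,q}(I+\beta ee^T)$. That matrix is positive semidefinite and still has the middle factor $C$. It remains to clear denominators. ∎

## 4. Removing negative eigenvalues one at a time

Theorem 3.1 leaves open whether a few negative eigenvalues could give most of the saving. For $A_{k,q}$ they cannot.

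**Theorem 4.1.** *Fix $q\ge1$. As $k\to\infty$,*
$$\mathrm{st}_+^{(j)}(A_{k,q})=\Theta(k^{q-j+1})\qquad\text{for } j=0,1,\dots,q.$$

*Proof.* The upper bounds follow from Theorem 2.1. For $j=q$, the lower bound follows from $\operatorname{rk}(A_{k,q})=k-2q$.

Let $p=q-j\ge1$, and let $k$ be large. Take an SN-Trifactorization $A_{k,q}=B'C'B'^T$ with $\nu(C')\le j$. Deleting zero columns of $B'$ does not increase $\nu(C')$, so we assume there are none. By Lemma 2.1, the matrix $U=B'C'$ satisfies
$$\operatorname{rk}(U)\le k-2q+j. \tag{3}$$
Say that the $i$-th column of $U$ *serves* $S\in\mathcal A$ if $B'_{S,i}>0$. Every column serves some set, and every set is served by a nonzero column. A column that serves $S$ vanishes in all positions disjoint from $\sigma(S)$.

*Step 1. There is a set $E'\subseteq[k]$ of size $O(1)$ with the following property: if $u$ serves $S$ and $\sigma(S)\cap E'=\emptyset$, then $u=BCx$ for some $x$ supported in $S$.*

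Let $V=\operatorname{col}(U)+\operatorname{col}(B)$. Both summands contain $\operatorname{col}(A_{k,q})$, so (3) gives $\dim(V/\operatorname{col}(B))\le j$. Choose at most $j$ columns of $U$ that span this quotient, and for each of them a set that it serves. Let $E$ be the union of the images of these sets under $\sigma$, so that $|E|\le j(q+1)$.

Let $V_E$ consist of the vectors in $V$ that vanish in all positions disjoint from $E$. It contains the chosen columns, so $V=\operatorname{col}(B)+V_E$. Lemma 3.2 gives $V_E\cap\operatorname{col}(B)=B\mathbb R^E$, whence $\dim V_E\le|E|+j$. We can therefore choose at most $|E|+j$ positions in $\mathcal A$ such that a vector in $V_E$ that vanishes in these positions is zero. Let $E'$ be the union of these members of $\mathcal A$.

Suppose that $u$ serves $S$ and $\sigma(S)\cap E'=\emptyset$. Write $u=By+v$ with $v\in V_E$. Then $By$ vanishes in all positions disjoint from $E\cup\sigma(S)$. Since $k$ is large, Lemma 3.2 lets us take $y$ supported in $E\cup\sigma(S)$. Absorbing the contribution of $E$ into $v$, we may take $y$ supported in $\sigma(S)$. Now both $u$ and $By$ vanish in the chosen positions, so $v=0$. The vector $x=Dy$ is as required.

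*Step 2. The vectors $x$ from Step 1 satisfy $p$ common linear equations.*

The space $L'=\{x: BCx\in\operatorname{col}(U)\}$ contains $L=\ker Z$. By (3) and Lemma 3.2,
$$\dim L'\le \dim N+\operatorname{rk}(U)\le k-p.$$
So there is a $p\times q$ matrix $\Lambda$ of rank $p$ such that $\Lambda Zx=0$ for all $x\in L'$.

Call a $p$-subset of $[k]$ *dependent* if the corresponding columns of $\Lambda Z$ are linearly dependent. The span of any $p-1$ columns of $\Lambda Z$ pulls back under $\Lambda$ to a proper subspace of $\mathbb R^q$, and such a subspace contains at most $q-1$ columns of $Z$. Hence there are at most $(q-1)\binom{k}{p-1}$ dependent sets.

*Step 3. Counting.*

Call $S\in\mathcal A$ *good* if $\sigma(S)\cap E'=\emptyset$ and $S$ has no dependent $p$-subset. Each condition excludes $O(k^q)$ sets, so there are $\Omega(k^{q+1})$ good sets.

Let a nonzero column $u$ serve a good set $S$, and let $x$ be as in Step 1. Then $x\neq0$ and $\Lambda Zx=0$, so $|\operatorname{supp}x|\ge p+1$. By (2), $x$ is the only vector with at most $q+1$ nonzero entries that satisfies $BCx=u$. Therefore every good set served by $u$ contains $\operatorname{supp}x$, and there are at most $\binom{k}{q-p}=\binom kj$ such sets. It follows that $U$ has $\Omega(k^{q+1-j})$ columns. ∎

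In particular, for large $k$, every SN-Trifactorization of minimal size of the positive semidefinite matrix $A_{k,q}$ has at least $q$ negative eigenvalues in its middle factor.

## 5. Matrices of rank three

The rank of $A_{k,q}$ grows with $k$. In rank three, it takes two negative eigenvalues to gain one power of $k$. The exponent below also governs the planar shadows of $(q+2)$-dimensional polytopes, by the work of Amenta and Ziegler [1].

**Theorem 5.1.** *Fix $q\ge0$, and let $s=\lfloor q/2\rfloor+1$.*

1. *If $A\in\mathcal S_n^+$ has rank three and $\mathrm{st}_+^{(q)}(A)=k$, then $\mathrm{st}_+^{(0)}(A)=O(k^s)$.*
2. *The distance matrices satisfy $\mathrm{st}_+^{(q)}(M_n)=\Theta(n^{1/s})$.*
3. *For every integer $m\ge3$, there is a positive semidefinite nonnegative matrix $\hat M$ of rank three with $\mathrm{st}_+^{(q)}(\hat M)\le2s(m+1)$ and $\mathrm{st}_+^{(0)}(\hat M)\ge m^s/2$.*

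The constructions rest on an $m$-fold version of the folding in [7, 8, 3]. The point is that a fold into any number of pieces costs only two negative eigenvalues.

**Lemma 5.1.** *Let $m\ge3$, $s\ge1$ and $n=m^s+1$. There is an SN-Trifactorization $M_n=BCB^T$ of size $s(m+1)$ with $\nu(C)\le2s$, and a vector $y$ with $y^TM_ny=0$ and $CB^Ty=e$.*

*Proof.* Index the rows and columns by $x\in\{0,\dots,m^s\}$, and put $h_l=m^{s-l}$. For $0\le l<s$, let $f_l(a)$ be the distance from $a\in\mathbb R$ to $2h_l\mathbb Z$, and let $f_s=0$. Then $f_0(x)=x$ on the index set, and $f_l\circ f_{l-1}=f_l$. For $1\le l\le s$ define
$$K_l(a,b)=(a-b)^2-(f_l(a)-f_l(b))^2.$$
These functions are nonnegative because $f_l$ is $1$-Lipschitz. By telescoping,
$$(x-x')^2=\sum_{l=1}^sK_l\big(f_{l-1}(x),f_{l-1}(x')\big). \tag{4}$$

Let $C_l=(K_l(ih_l,i'h_l))_{i,i'=0}^m$. Let row $x$ of $B_l$ contain the coefficients that express $f_{l-1}(x)\in[0,mh_l]$ as a convex combination of two neighbouring points of the grid $\{0,h_l,\dots,mh_l\}$. For $l<s$, the function $f_l$ has slope $\pm1$ between neighbouring grid points, so $K_l$ is affine there in each variable. For $l=s$, the value $f_{s-1}(x)$ is itself a grid point. In both cases $B_lC_lB_l^T$ is the $l$-th term of (4). We take
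$$B=(B_1\ \cdots\ B_s),\qquad C=C_1\oplus\dots\oplus C_s.$$

With $\psi(a)=a^2-f_l(a)^2$ we have
$$K_l(a,b)=\big(\psi(a)+\psi(b)\big)-2ab+2f_l(a)f_l(b).$$
The three terms contribute at most one, one and zero negative eigenvalues. Hence $\nu(C_l)\le2$ and $\nu(C)\le2s$.

Next we show that the functions $1,f_l,f_l^2$, $0\le l<s$, are linearly independent on the index set. In a nontrivial relation, let $\alpha f_l+\beta f_l^2$ be the term with $(\alpha,\beta)\ne(0,0)$ and $l$ largest. Since $1,x,x^2$ are independent, $l\ge1$. On $[0,3h_l]$ we have $f_i(x)=x$ for all $i<l$. So on the integers of this interval, $\alpha f_l+\beta f_l^2$ agrees with a polynomial of degree at most two. This polynomial takes the same value at $x$ and $x+2h_l$ for $x=0,\dots,h_l$, so it is constant. But it equals $\alpha x+\beta x^2$ for $x=0,\dots,h_l$, and $h_l\ge3$, a contradiction.

We can therefore choose $y$ such that
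$$\sum_xy_x=0,\qquad\sum_xy_xf_l(x)=0,\qquad\sum_xy_xf_l(x)^2=s-l\qquad(0\le l\le s).$$
The first two equations, with $l=0$, give $y^TM_ny=0$. The entry of $C_lB_l^Ty$ at a grid point $a$ is
$$\sum_xy_x\Big[(a-f_{l-1}(x))^2-(f_l(a)-f_l(x))^2\Big]=(s-l+1)-(s-l)=1.$$
∎

*Proof of Theorem 5.1.*

**Item 1.** Let $A=BCB^T$ have size $k$ and excess at most $q$. By Lemma 2.1, the columns of $BC$ generate a cone over a polytope of dimension at most $q+2$ with at most $k$ vertices. This cone has $O(k^s)$ facets. Its intersection $P$ with $\operatorname{col}(A)$ is a three-dimensional cone of nonnegative vectors that contains the columns of $A$. Since $P$ is a cone over a polygon, it has $O(k^s)$ facets and equally many extreme rays.

Equip $\operatorname{col}(A)$ with the well-defined form $\langle Ax,Ax'\rangle=x^TAx'$. The columns $a_i$ of $A$ satisfy $\langle a_i,u\rangle=u_i$ for $u\in\operatorname{col}(A)$. So they lie in
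$$P'=\{v\in P:\langle v,u\rangle\ge0\text{ for all }u\in P\}.$$
This cone is defined by $O(k^s)$ inequalities, so it has $O(k^s)$ extreme rays. The Gram matrix $C'$ of their generators is nonnegative, and $\nu(C')\le\nu(A)$. Expressing the $a_i$ in terms of these generators gives $A=B'C'B'^T$ with $B'\ge0$.

**Item 2.** For $n\ge3$ we have $\pi(M_n)=1$ and $\nu(M_n)=2$. So the factorization in Lemma 5.1 has excess at most $2s-2\le q$. Taking $m=\max\{3,\lceil n^{1/s}\rceil\}$ and passing to a principal submatrix proves the upper bound.

For the lower bound we use a weak form of the result of [5]:

$(*)$ If $M_n=UV^T$ with $U,V\ge0$ and $\operatorname{rk}(U)=3$, then $U$ has at least $n/2$ columns.

Indeed, the columns of $U$ are value vectors of polynomials of degree at most two. Since $(M_n)_{ii}=0$, each $i$ is a root of a nonzero column, and each nonzero column has at most two roots. Applying $(*)$ to the generators of the cone $P$ from item 1 gives $n=O(k^s)$ for $k=\mathrm{st}_+^{(q)}(M_n)$.

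**Item 3.** Let $M=M_n$, $B$, $C$ and $y$ be as in Lemma 5.1. Since $My=Be\ne0$, the vector $y$ is nonzero and isotropic in $\mathbb R^n/\ker M$, where $M$ induces a form of signature $(1,2)$. So there is an $n\times3$ matrix $Y$ with first column $y$ and
$$Y^TMY=J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus(-1).$$
Then $M=MYJY^TM$, as both sides agree on $\ker M$ and on $\operatorname{col}(Y)$.

Put $H=CB^TY$ and $\Delta=C-HJH^T$. Then $BH=MY$ and $B\Delta B^T=0$. The form $C$ is nondegenerate on $\operatorname{col}(B^TY)$, where it has Gram matrix $J$. The matrix $\Delta$ annihilates this space and agrees with $C$ on its $C$-orthogonal complement. Hence $\nu(\Delta)=\nu(C)-2\le q$.

For $t>0$, let $Q=\operatorname{diag}(t,t^{-1},1)$ and $\Gamma=\left(\begin{smallmatrix}Q&J\\J&Q\end{smallmatrix}\right)$. Since $JQ^{-1}J=Q$, the matrix $\Gamma$ is positive semidefinite of rank three. Define
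$$\hat C=(H\oplus H)\Gamma(H\oplus H)^T+\begin{pmatrix}\Delta&\Delta\\\Delta&\Delta\end{pmatrix}=\begin{pmatrix}HQH^T+\Delta&C\\C&HQH^T+\Delta\end{pmatrix}.$$
The first expression gives $\nu(\hat C)\le\nu(\Delta)\le q$. The first column of $H$ is $e$, so the second expression shows that $\hat C$ is nonnegative for large $t$. For such $t$ let
$$\hat M=(B\oplus B)\hat C(B\oplus B)^T=(MY\oplus MY)\Gamma(MY\oplus MY)^T.$$
This matrix is nonnegative and positive semidefinite, and $\mathrm{st}_+^{(q)}(\hat M)\le2s(m+1)$. Its off-diagonal block is $M$, so its rank is exactly three.

If $\hat M=B'C'B'^T$ has excess zero, then $\operatorname{rk}(B'C')=3$ by Lemma 2.1. Restricting this factorization to the off-diagonal block and applying $(*)$, we see that its size is at least $n/2>m^s/2$. ∎

**Example 5.1.** Taking $m=3$ and $q=2s-2$ in item 3 gives positive semidefinite matrices with $\mathrm{st}_+(\hat M)\le8s$ and $\mathrm{st}_+^{(0)}(\hat M)\ge3^s/2$. So an exponential gap already occurs in rank three. It cannot occur in lower rank: there $\mathrm{st}_+(A)=\operatorname{rk}(A)$ by [8], which forces excess zero.

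## 6. Conclusion and open questions

For $k\ge3q+3$, the worst-case cost of removing $q$ negative eigenvalues from a middle factor of order $k$ is exactly the number in the Upper Bound Theorem. The following questions are not answered here.

1. What is the maximum in Theorem 3.1 when $k<3q+3$? This range decides where the growth rate of $F(k)$ lies between $4^{1/3}$ and the golden ratio.
2. The sharp exponent is $\lfloor q/2\rfloor+1$ in rank three, and $q+1$ when the rank is unrestricted. What is it in a fixed rank $r\ge4$?
3. A completely positive matrix of rank $r\ge2$ has cp-rank at most $r(r+1)/2-1$ [2]. For such matrices, $\mathrm{st}_+^{(0)}(A)$ is therefore at most quadratic in $\mathrm{st}_+(A)$. Can it be quadratic?

## References

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. **223** (1999), 57–90.

[2] F. Barioli and A. Berman, *The maximal cp-rank of rank $k$ completely positive matrices*, Linear Algebra Appl. **363** (2003), 17–33.

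[3] B. P. Chauhan and P. N. Choudhury, *SNT-rank: Kronecker products and Euclidean distance matrices*, arXiv:2607.27037 (2026).

[4] P. Galashin and P. Pylyavskyy, *Ising model and the positive orthogonal Grassmannian*, Duke Math. J. **169** (2020), 1877–1942.

[5] N. Gillis and F. Glineur, *On the geometric interpretation of the nonnegative rank*, Linear Algebra Appl. **437** (2012), 2685–2712.

[6] J. Gouveia and B. F. Lourenço, *Self-dual polyhedral cones and their slack matrices*, arXiv:2207.11747.

[7] P. Hrubeš, *On the nonnegative rank of distance matrices*, Inform. Process. Lett. **112** (2012), 457–461.

[8] D. Kokol Bukovšek and H. Šmigoc, *Symmetric nonnegative matrix trifactorization*, Linear Algebra Appl. (2023), arXiv:2106.14437.

[9] D. Kokol Bukovšek and H. Šmigoc, *Symmetric nonnegative trifactorization of pattern matrices*, arXiv:2308.12399.

[10] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.

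[11] P. Rubin-Delanchy, J. Cape, M. Tang and C. E. Priebe, *A statistical interpretation of spectral embedding: the generalised random dot product graph*, arXiv:1709.05506.

[12] G. M. Ziegler, *Lectures on Polytopes*, Graduate Texts in Mathematics 152, Springer, 1995.
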